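# A Sharp Threshold for Data Cleansing in Models Trained with SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hara, Nitanda and Maehara (2019) improved models trained with stochastic gradient descent (SGD) by removing a few training instances and replaying the run. We ask how much the best choice of $m$ instances can achieve when all the data are clean. We answer this for smooth, possibly non-convex losses at a nondegenerate local minimum. With $N$ instances, $p$ parameters and learning rate $\eta\asymp N^{-1/2}$, there is an explicit critical budget $m_0$ of order $N^{1/4}$. Below $m_0$, no choice reduces the parameter error by more than a constant factor. Above $m_0$, and for $m=o(\sqrt N)$, the optimal error is $\eta^{(1+o(1))(m-m_0/2)/p}$. The error thus jumps from polynomially small to stretched-exponentially small.

For $m=o(\sqrt N/\log N)$, we give a polynomial-time method that has the same threshold and attains the exponent up to a constant factor. In this range, removal from the last epoch is as powerful as removal from all epochs. The gain disappears when the data are reshuffled.

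## 1 Introduction

Removing harmful training instances is a common way to improve a model. Hara et al. (2019) automated this step for SGD. They estimate how the final parameter would change if one instance were skipped, delete the $m$ instances that look worst for the validation loss, and replay the run. On MNIST and CIFAR10, they obtained significant improvements from as few as ten removals among tens of thousands of instances. They added no corruption to the data, and it was enough to apply the removals in the last epoch.

How far can such improvements go when nothing is wrong with the data?

**Problem 1 (Optimal Cleansing).** Suppose that every training instance comes from the test distribution. Determine how close SGD can end to the best model when at most $m$ instances are skipped and the run is otherwise unchanged.

Influence estimates alone cannot settle this problem, because the optimal error turns out to be far smaller than the error of linearizing SGD. Two resources matter. Each removal supplies a limited *displacement*, which determines a threshold. The freedom to choose the removals supplies *entropy*, which determines the error beyond the threshold.

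This study makes three contributions.

- We locate the threshold, find the optimal error to first order below it, and find the exact error exponent above it (Theorems 4 and 5). The results concern the true retrained model.
- We show that cleansing the last epoch and cleansing all epochs have the same asymptotic optimum, and that the gain is tied to the data order (Corollary 6). We also compute the limit of the top-$m$ rule of Hara et al. (Proposition 8).
- We give an efficient method with the optimal threshold, which retraces the target parameter backward through the run (Theorem 7).

**Notations.** We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\mathrm{vol}$ for Lebesgue measure. Limits are taken as $N\to\infty$ with the model fixed, and "whp" means with probability tending to one. Positive constants $c,C$ may change between lines. They may depend on the model and on quantities declared fixed, but never on $N$ or on the removed set.

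## 2 Preliminaries

Let $z_1,\dots,z_N$ be i.i.d. instances. Let $\ell(z;\theta)$ be a loss with parameter $\theta\in\mathbb R^p$, gradient $g(z;\theta)=\nabla_\theta\ell(z;\theta)$ and risk $\mathcal L(\theta)=\mathbb E\,\ell(z;\theta)$.

**SGD.** We first consider one epoch with batch size one and learning rate $\eta=\gamma N^{-\beta}$, where $\gamma>0$ and $0<\beta<1$. The non-convex analysis of Hara et al. has $\beta=1/2$. Put $T=N+1$ and $\nu=\log(1/\eta)$.

For $R\subset\{1,\dots,N\}$, let $\Phi^R_{s,t}$ be the map that applies the updates $\theta\mapsto\theta-\eta g(z_k;\theta)$ for $k=s,\dots,t-1$, skipping every $k\in R$. The *counterfactual SGD* is $\theta^{[t]}_{-R}=\Phi^R_{1,t}(\theta^{[1]})$. We omit $R$ when it is empty.

**Assumptions.**

- **(A1)** The loss is twice differentiable in $\theta$, with $\|g\|\le G$ and $\|\nabla^2_\theta\ell\|\le\Lambda$. The Hessian is $L$-Lipschitz in $\theta$.
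- **(A2)** The gradient flow of $\mathcal L$ from the fixed point $\theta^{[1]}$ converges to a point $\theta^*$ with $H:=\nabla^2\mathcal L(\theta^*)\succ0$.
- **(A3)** The instance $z$ takes values in an open set $\mathcal Z\subset\mathbb R^d$, where it has a positive continuous density. The map $g$ is $C^1$ in $(z,\theta)$. For some $q$, the tuple $(z_1,\dots,z_q)$ is almost surely *spanning*, meaning that the columns of the matrices $\partial_zg(z_i;\theta^*)$ together span $\mathbb R^p$.

Write $g_j=g(z_j;\theta^*)$, which has mean zero, and let $\Sigma$ be its covariance. By (A3), no nonzero linear functional of $g(\cdot\,;\theta^*)$ vanishes on all of $\mathcal Z$. Hence $\Sigma\succ0$, and the origin is interior to the convex hull of $g(\mathcal Z;\theta^*)$.

Conversely, suppose that $\mathcal Z$ is connected, $g(\cdot\,;\theta^*)$ is real analytic, and $\Sigma\succ0$. Each new instance then almost surely enlarges the span until it is $\mathbb R^p$, so $q=p$ works. Discrete labels are handled by taking one copy of the input domain per label, with this nondegeneracy on each copy.

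All the runs we consider stay in a fixed bounded set whp, so (A1) can be arranged by a cutoff. The assumptions therefore cover least squares, logistic regression and tanh networks on bounded data, given the stated nondegeneracy. We do not assume convexity, and $p$ may exceed $d$.

## 3 Critical Budget

Fix a deterministic target $\theta^\dagger$ with $\|\theta^\dagger-\theta^*\|=O(\sqrt\eta)$. The main case is $\theta^\dagger=\theta^*$. By conditioning, one may also take the minimizer near $\theta^*$ of the loss on an independent validation set of size $\Omega(1/\eta)$. Throughout, the budget $m\ge1$ is a deterministic integer sequence with $\eta m\to0$.

**Definition 2 (Cleansing Error).** The optimal cleansing error is
$$\varepsilon(m)=\min_{|R|\le m}\|\theta^{[T]}_{-R}-\theta^\dagger\|.$$

Skipping an instance $z$ at $s/\eta$ steps before the end moves the final parameter by about $\eta e^{-sH}g(z;\theta^*)$. We collect these displacements in a convex body.

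**Definition 3 (Influence Body and Critical Budget).** Let
$$\mathcal K=\overline{\mathrm{conv}}\{e^{-sH}g(z;\theta^*):s\ge0,\ z\in\mathcal Z\},\qquad \|v\|_{\mathcal K}=\min\{\mu\ge0:v\in\mu\mathcal K\}.$$
The critical budget is $m_0=\|\theta^\dagger-\theta^{[T]}\|_{\mathcal K}/\eta$.

The body $\mathcal K$ is compact and has the origin in its interior. Its gauge $\|\cdot\|_{\mathcal K}$ is therefore subadditive, Lipschitz and comparable to the Euclidean norm.

Put $\xi=(\theta^\dagger-\theta^{[T]})/\sqrt\eta$. The classical Gaussian limit of SGD (Kushner and Yin, 2003), which we rederive in Lemma 9, is
$$(\theta^{[T]}-\theta^*)/\sqrt\eta\ \Rightarrow\ \mathcal N(0,V),\qquad V=\int_0^\infty e^{-sH}\Sigma e^{-sH}ds\succ0. \tag{1}$$
Thus $\|\xi\|$ and $1/\|\xi\|$ are bounded in probability, and $m_0$ is of order $\eta^{-1/2}$.

## 4 Optimal Cleansing Error

### 4.1 Main Results

**Below the Threshold.** At the scale of the SGD noise, the reachable models fill a copy of $\mathcal K$.

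**Theorem 4.** If $m=O(\eta^{-1/2})$, the Hausdorff distance between $\{\theta^{[T]}_{-R}:|R|\le m\}$ and $\theta^{[T]}+\eta m\mathcal K$ is $o_P(\sqrt\eta)$. In particular,
$$\varepsilon(m)=\mathrm{dist}\big(\theta^\dagger-\theta^{[T]},\,\eta m\mathcal K\big)+o_P(\sqrt\eta).$$

It follows that, for fixed $\delta>0$, whp $m\le(1-\delta)m_0$ implies $\varepsilon(m)\ge c\delta\,\varepsilon(0)$.

**Above the Threshold.** For $m\ge m_0$ the leading term in Theorem 4 vanishes. Our main result identifies what remains. Define
$$\tau=\min\{1/\eta,\ N/m\},\qquad \Psi(k)=\frac k2\log\frac1\eta+(m-k)\log\tau .$$

**Theorem 5.** Fix $\delta>0$. Whp, $m\ge(1+\delta)m_0$ implies
$$(1-\delta)\,\Psi(m_0)\ \le\ p\log\frac1{\varepsilon(m)}\ \le\ (1+\delta)\,\Psi(m_0).$$
For $\beta\le1/2$ we eventually have $\tau=1/\eta$, so that on this event
$$\varepsilon(m)=\eta^{(1+o_P(1))\,(m-m_0/2)/p}.$$

The exponent does not vanish as $m$ decreases to $m_0$. For $\beta=1/2$, the error falls from order $N^{-1/4}$ to $\exp(-\Theta(N^{1/4}\log N))$ across the threshold. Apart from the dimension, the model enters only through $m_0$.

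The formula has a counting interpretation. To produce the required displacement, $m_0$ removals must lie in roughly the last $1/\eta$ steps. Each of them has about $\eta^{-1}/m_0\approx\eta^{-1/2}$ choices, which gives the factor $1/2$. Every other removal can use its own stretch of $\tau$ steps. This gives about $e^{\Psi(m_0)}$ models, and that many well-spread points in $\mathbb R^p$ have spacing about $e^{-\Psi(m_0)/p}$. The proof in Appendix B establishes the spreading for the exact nonlinear dynamics by tracking volumes.

### 4.2 Multiple Epochs and Reshuffling

Hara et al. compared two protocols: *Retrain Last* skips $R$ in the final epoch, and *Retrain All* skips it in every epoch.

**Corollary 6.** Run a fixed number of epochs, in orders chosen independently of the data. Define $m_0$ and $\varepsilon(m)$ from the final parameters.

1. If $m\nu=o(\eta N)$, then Theorems 4 and 5 hold under both protocols.
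2. Let $R$, with $|R|\le m$, be any function of the data and of the original orders. In a new run with fresh uniformly random orders, removing $R$ changes the final parameter by $O_P(m/N)$ under either protocol.

At budgets of order $m_0$, we have $m/N=o(\sqrt\eta)$. A set that eliminates almost all the error of one run thus has a negligible effect on the next. An improvement on replay is therefore not by itself evidence that the removed instances were defective.

## 5 Proposed Method for Cleansing

The proof of Theorem 5 searches exponentially many sets. We now give an efficient method for a known target, such as a validation minimizer. It has two phases.

The transport phase uses the SGD-influence estimates $\Delta\theta_{-j}$ of Hara et al., recalled in Appendix A. The retracing phase pulls the target backward through the run. The pulled-back point tends to drift away from the stored trajectory, and occasional removals bring it back. If it is still close to that trajectory far in the past, forward contraction makes the final error exponentially small.

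The method uses constants $\sigma,r,n_0$, and $\alpha=1/(8p)$.

**Algorithm 1 (Cleansing: Transport Phase).**

1. Find an optimal vertex of the linear program
$$\min_{w\in[0,1]^N}\sum_jw_j\quad\text{subject to}\quad\Big\|\theta^{[T]}+\sum_jw_j\Delta\theta_{-j}-\theta^\dagger\Big\|_\infty\le\sigma\|\theta^\dagger-\theta^{[T]}\|.$$
2. Set $R_1=\{j:w_j=1\}$. Compute and store $x^{[t]}=\theta^{[t]}_{-R_1}$ for all $t$.

**Algorithm 2 (Cleansing: Retracing Phase).** Start in *coarse* mode with $y=\theta^\dagger$, $R=R_1$ and $t=T$. Repeat the following while $t-n_0\ge N/2$ and $|R|+n_0\le m$, and then return $R$.

1. Compute $a=\|y-x^{[t]}\|/\eta$ and $a'=\|y-x^{[t-n_0]}\|/\eta$.
2. If $a\le2r$, switch permanently to *fine* mode.
3. In coarse mode, test whether $a'\le a-r/2$. In fine mode, test whether $a\ge r$ and $a'\le\eta^\alpha$.
4. If the test succeeds, add $t-n_0,\dots,t-1$ to $R$. Otherwise, replace $y$ by $(\Phi^{R_1}_{t-n_0,t})^{-1}(y)$.
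5. Decrease $t$ by $n_0$.

An SGD step is inverted by $\lceil\eta N\rceil$ iterations of $y'\leftarrow y+\eta g(z;y')$, starting from $y'=y$. The total cost is one linear program, $O(pN)$ Hessian-vector products and $O(\eta N^2)$ gradient evaluations.

**Theorem 7.** Fix $\delta>0$. There are constants $\sigma,r,n_0,c$, depending only on $\delta$ and the model, such that whp $m\ge(1+\delta)m_0$ implies that the output satisfies $|R|\le m$ and
$$\|\theta^{[T]}_{-R}-\theta^\dagger\|\le\exp\big(-c\min\{m\log(1/\eta),\ \eta N\}\big).$$

By Theorem 4, the threshold cannot be lowered. By Theorem 5, the exponent is optimal up to a constant factor when $m\nu=O(\eta N)$.

## 6 Related Studies

**Influence Estimation.** Koh and Liang (2017) estimate the effect of a removal on a minimizer, and Hara et al. (2019) estimate its effect on an SGD run. Later work extends the trajectory approach and studies its errors (Bae et al., 2024; Wang et al., 2024; Ilyas and Engstrom, 2025; Shi et al., 2025; Deng et al., 2026). Wang et al. emphasize the dependence on data order, and Mlodozeniec et al. (2025) the dependence on training randomness. These works predict the effect of a given removal, whereas we determine the optimum over all removals. For minimizers, Broderick et al. (2020) optimize the linearized effect over small subsets, and Hu et al. (2024) analyze failures of such greedy selection.

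**Machine Teaching.** The closest statistical results concern a teacher who knows the target and chooses a subsample. Ma et al. (2018) showed by first and second moments that the best $k$ of $N$ Gaussian observations estimate a scalar mean with error $N^{-k+o(1)}$, for fixed $k$. Barak-Pelleg and Berend (2026) obtain error roughly $k!/N^k$ for $k=o(N^{1/3})$ and also treat smooth functions of means. Those estimators ignore the order of the data. Our learner is an ordered composition of nonlinear maps and keeps almost all of its data. Its limited memory produces both the threshold $m_0$ and the term $m_0/2$.

Liu et al. (2017) obtain exponential convergence when a teacher synthesizes or rescales the example at every step. Shumailov et al. (2021) manipulate SGD by reordering its data. Rajput et al. (2022) show that suitable permutations give exponential convergence in one dimension, and that this can fail in higher dimension. Their proof finds an initial point whose run hits the optimum exactly and then uses contraction. Algorithm 2 uses the same idea, in any fixed dimension and with sparse removals as the only control.

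**Random Subset Sums.** Lueker (1998) proved exponential accuracy for random subset sums by tracking the measure of the set of approximable targets. We follow this strategy, with an overlap estimate in the spirit of Peres and Solomyak (1996). For ordinary number partitioning, the differencing method of Karmarkar and Karp (1982) reaches accuracy $\exp(-\Theta(\log^2N))$. Vafa and Vaikuntanathan (2025) rule out $\exp(-\log^{3+\epsilon}N)$ in polynomial time under lattice assumptions. Theorem 7 reaches much higher accuracy because SGD places the effects of removals on geometrically separated scales.

## 7 Conclusion

We determined the best possible outcome of cleansing clean data for SGD. The outcome changes abruptly at an explicit budget, an efficient method works from that same budget, and the gain belongs to the particular run.

The results are asymptotic, with fixed dimension, batch size one, a smooth loss and a nondegenerate minimum. The ReLU networks of Hara et al. fall outside these assumptions, so we do not claim to explain their measured gains. Corollary 6 suggests a test, which is to repeat the retraining with a fresh order. The best exponent achievable in polynomial time remains open.

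## References

- Bae, Lin, Lorraine, Grosse (2024). Training data attribution via approximate unrolled differentiation. arXiv:2405.12186.
- Barak-Pelleg, Berend (2026). Power and limits of subset selection in statistical estimation. arXiv:2607.03391.
- Broderick, Giordano, Meager (2020). An automatic finite-sample robustness metric. arXiv:2011.14999.
- Deng et al. (2026). How faithful is trajectory-based data attribution? arXiv:2605.18814.
- Hara, Nitanda, Maehara (2019). Data cleansing for models trained with SGD. arXiv:1906.08473.
- Hu, Hu, Zhao, Ma (2024). Most influential subset selection: challenges, promises, and beyond. NeurIPS.
- Ilyas, Engstrom (2025). MAGIC: near-optimal data attribution for deep learning. arXiv:2504.16430.
- Karmarkar, Karp (1982). The differencing method of set partitioning. Technical report, UC Berkeley.
- Koh, Liang (2017). Understanding black-box predictions via influence functions. ICML.
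- Kushner, Yin (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Liu et al. (2017). Iterative machine teaching. arXiv:1705.10470.
- Lueker (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures & Algorithms* 12.
- Ma, Nowak, Rigollet, Zhang, Zhu (2018). Teacher improves learning by selecting a training subset. arXiv:1802.08946.
- Mlodozeniec et al. (2025). Distributional training data attribution. arXiv:2506.12965.
- Peres, Solomyak (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters* 3.
- Rajput, Lee, Papailiopoulos (2022). Permutation-based SGD: is random optimal? arXiv:2102.09718.
- Shi, Yang, Su, Zhang, Xu (2025). Cross-epoch bias in SGD-based leave-one-out influence. arXiv:2510.26185.
- Shumailov et al. (2021). Manipulating SGD with data ordering attacks. NeurIPS.
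- Vafa, Vaikuntanathan (2025). Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.
- Wang, Song, Zou, Mittal, Jia (2024). Capturing the temporal dependence of training data influence. arXiv:2412.09538.

## A Relation to Hara et al. (2019)

### A.1 Brief Review

With $Z_k=I-\eta\nabla^2_\theta\ell(z_k;\theta^{[k]})$, their estimate of the effect of skipping $z_j$ is
$$\Delta\theta_{-j}=\eta Z_N\cdots Z_{j+1}\,g(z_j;\theta^{[j]}).$$
For a query vector $u$, one backward pass yields $\langle u,\Delta\theta_{-j}\rangle$ for all $j$. Hence $p$ passes yield the vectors themselves. The *top-$m$ rule* removes the $m$ instances with the smallest values of $\langle u,\Delta\theta_{-j}\rangle$. We give it the ideal query $u=\nabla\mathcal L(\theta^{[T]})$.

### A.2 Relation to Optimal Cleansing

Write $\|x\|_H^2=\langle x,Hx\rangle$, and let $\phi(x)$ maximize $\langle Hx,\cdot\rangle$ over $\mathcal K$. The maximizer is unique for almost every $x$, because a support function is differentiable almost everywhere.

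**Proposition 8.** Let $\theta^\dagger=\theta^*$ and $m\sqrt\eta\to\mu\in(0,\infty)$. For the set $R$ chosen by the top-$m$ rule,
$$\eta^{-1}\big(\mathcal L(\theta^{[T]}_{-R})-\mathcal L(\theta^*)\big)\ \Rightarrow\ \tfrac12\|X-\mu\phi(X)\|_H^2,\qquad X\sim\mathcal N(0,V).$$
If $p\ge2$ and $\mathcal K$ is not a centered ball of $\|\cdot\|_H$, the minimum of this parabola over $\mu$ is positive with positive probability.

The rule thus moves along a single line and eventually overshoots.

*Proof.* We have $u=-\sqrt\eta\,(H\xi+o_P(1))$. By Lemma 9(a) below, all vectors $\Delta\theta_{-j}/\eta$ lie within $o(1)$ of $\mathcal K$ whp. Fix $\sigma>0$. By the same lemma, a finite net and the law of large numbers, whp every point $e^{-sH}g(z;\theta^*)$ has at least $c/\eta>m$ of these vectors within distance $\sigma$.

The average of the selected vectors is therefore within $o_P(1)$ of $\mathcal K$, and it maximizes $\langle H\xi,\cdot\rangle$ up to $o_P(1)$. Every subsequential joint limit of $\xi$ and this average is thus $(X,\phi(X))$. Lemma 9(a) and Taylor's formula give the stated limit.

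For the last claim, change coordinates by $H^{1/2}$. If the parabola almost surely touches zero, the support function of $H^{1/2}\mathcal K$ has a radial gradient almost everywhere. Being Lipschitz, it is then constant on spheres, so $H^{1/2}\mathcal K$ is a centered ball. ∎

## B Proof of Theorems

We first prove five lemmas. Throughout, $N$ is large enough that $\eta\Lambda\le1/2$, so every SGD step is a diffeomorphism. Put $\rho=\sqrt{\eta m}+\nu^{-1/2}$, which tends to zero. Over at most $\rho/\eta$ steps, a map $\Phi^R_{s,t}$ moves every point by $o(1)$ and has derivative $I+o(1)$, uniformly in the data.

**Lemma 9 (Stability).** The limit (1) holds. Moreover, there are $\lambda,r_0,C>0$ such that whp the following hold for all $|R|\le m$ and $s\le t\le T$.

- **(a)** We have $\theta^{[t]}_{-R}-\theta^{[t]}=\eta\sum_{j\in R,\,j<t}\chi_j$ for vectors $\chi_j=\chi_j(R,t)$ with $\|\chi_j\|\le Ce^{-\lambda\eta(t-j)}$. If $t\ge3N/4$, then $\chi_j=e^{-\eta(t-j)H}g_j+o(1)$ uniformly. Both estimates hold for $\Delta\theta_{-j}/\eta$ with $t=T$.
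- **(b)** If $t\ge N/2$, then $\|\theta^{[t]}_{-R}-\theta^*\|\le2\eta^{2/5}+C\eta|R|$.
- **(c)** If $\|x-\theta^{[s]}_{-R}\|\le r_0$, then $\|\Phi^R_{s,t}(x)-\theta^{[t]}_{-R}\|\le Ce^{-\lambda\eta(t-s)}\|x-\theta^{[s]}_{-R}\|$.

*Proof.* Let $2\lambda$ be the smallest eigenvalue of $H$, and put $H_k=\nabla^2_\theta\ell(z_k;\theta^*)$.

*Matrix products.* For a matrix sequence $A$, let $\Pi_{s,t}(A)=(I-\eta A_{t-1})\cdots(I-\eta A_s)$. Then
$$\Pi_{s,t}(A)-\Pi_{s,t}(A')=-\eta\sum_{k=s}^{t-1}\Pi_{k+1,t}(A')(A_k-A'_k)\Pi_{s,k}(A).$$
Take $A_k=H_k$, $A'_k=H$ and $t-s\le\lceil1/\eta\rceil$. The terms are martingale differences of size $O(\eta)$. By Azuma's inequality and a union bound, whp all these sums have norm at most $\eta^{1/3}$.

Call $A$ *$b$-admissible* if $\|A_k\|\le\Lambda$ for all $k$, and $\|A_k-H_k\|\le Lb$ with at most $m$ exceptions. A second use of the identity gives, for all such $A$,
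$$\|\Pi_{s,t}(A)-e^{-\eta(t-s)H}\|\le C_1b+o(1)\qquad(t-s\le\lceil1/\eta\rceil). \tag{2}$$
Fix $r_1\in(0,1]$ with $2Lr_1\le\lambda$ and $e^{-2\lambda}+3C_1r_1<e^{-\lambda}$. Multiplying over consecutive intervals gives
$$\|\Pi_{s,t}(A)\|\le Ce^{-\lambda\eta(t-s)} \tag{3}$$
for every $3r_1$-admissible $A$. With a larger $C$, this remains true if the first $O(1/\eta)$ matrices of the sequence satisfy only $\|A_k\|\le\Lambda$.

*The original run.* The vectors $\zeta_k=g(z_k;\theta^{[k]})-\nabla\mathcal L(\theta^{[k]})$ are bounded martingale differences. By the Azuma and Gronwall inequalities, whp SGD follows the gradient flow within $o(1)$ for any fixed multiple of $1/\eta$ steps. Hence whp $\|\theta^{[t_0]}-\theta^*\|\le r_1$ at a deterministic time $t_0=O(1/\eta)$. For $t\ge t_0$, put
$$M_t=-\eta\sum_{k=t_0}^{t-1}(I-\eta H)^{t-1-k}\zeta_k,\qquad w_t=\theta^{[t]}-\theta^*-M_t.$$
Azuma's inequality gives $\max_t\|M_t\|\le\eta^{2/5}$ whp. Taylor's formula then gives
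$$\|w_{t+1}\|\le(1-2\lambda\eta)\|w_t\|+\eta L(\|w_t\|^2+\eta^{4/5}).$$
By induction, $\|w_t\|\le r_1e^{-\lambda\eta(t-t_0)}+L\eta^{4/5}/\lambda$. Thus $\|\theta^{[t]}-\theta^*\|$ is at most $2r_1$ for $t\ge t_0$, and at most $2\eta^{2/5}$ for $t\ge N/2$.

We also obtain $\theta^{[T]}-\theta^*=M_T+O(\eta^{4/5})$. The sum $M_T/\sqrt\eta$ has increments $O(\sqrt\eta)$, and its conditional covariance tends to $V$ in probability. The martingale central limit theorem proves (1).

*Counterfactual runs.* Put $\omega_k=\theta^{[k]}_{-R}-\theta^{[k]}$. For $k\notin R$, we have $\omega_{k+1}=(I-\eta A_k)\omega_k$, where $A_k$ averages the Hessian of $\ell(z_k;\cdot)$ over the segment between the two iterates. For $k\in R$, we have $\omega_{k+1}=\omega_k+\eta g(z_k;\theta^{[k]})$, and we set $A_k=0$. This gives the expansion in (a), with
$$\chi_j=\Pi_{j+1,t}(A)\,g(z_j;\theta^{[j]}).$$

If $\|\omega_k\|\le r_1/2$ for all $k<t$, then (3) applies and yields $\|\omega_t\|\le C\eta|R|\le r_1/2$. Induction proves (b) and the bound on $\chi_j$.

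Let $t\ge3N/4$ and fix $S$. If $\eta(t-j)\le S$, the matrices involved are $o(1)$-admissible, and (2) gives the approximation of $\chi_j$. If $\eta(t-j)>S$, both $\chi_j$ and its approximation are $O(e^{-\lambda S})$. Letting $S$ grow proves uniformity. The same argument applies to $\Delta\theta_{-j}$.

Finally, (c) follows from the same induction applied to two runs that skip the same set, with $r_0$ chosen so that $Cr_0\le r_1/2$. ∎

**Lemma 10 (Densities).** The following hold for large $N$, uniformly in $x\in\mathbb B(\theta^*,\rho)$.

- **(a)** Fix a spanning $q$-tuple and sufficiently small cubes $Q_1,\dots,Q_q$ centered at its entries. Let $t-s\le\rho/\eta$, and let $j_1,\dots,j_q\in[s,t)\setminus R$ be distinct. Draw the $z_{j_i}$ independently, conditioned on $z_{j_i}\in Q_i$, and fix all other instances. Then $\Phi^R_{s,t}(x)$ has a density bounded by $C\eta^{-p}$.
- **(b)** There are constants $n_0,r,c>0$ such that each of
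$$\sum_{k=s}^{s+n_0-1}g_k,\qquad \frac{x-\Phi_{s,s+n_0}(x)}\eta,\qquad \frac{\Phi_{s,s+n_0}^{-1}(x)-x}\eta$$
lies in any given Borel set $S\subset\mathbb B(0,4r)$ with probability at least $c\,\mathrm{vol}(S)$.

*Proof.* (a) Among the columns of the matrices $\partial_zg(\cdot\,;\theta^*)$ at the centers, choose $p$ that form an invertible matrix $M$. Let $2\kappa$ be its smallest singular value. Regard $(x-\Phi^R_{s,t}(x))/\eta$ as a function $\psi(w)$ of the corresponding $p$ data coordinates, with the other coordinates frozen.

The derivative with respect to $z_{j_i}$ is $(I+o(1))\,\partial_zg(z_{j_i};\theta^*+o(1))$. For small cubes, we thus have $\|D\psi-M\|\le\kappa$ on a convex domain. Therefore
$$\kappa\|w-w'\|\le\|\psi(w)-\psi(w')\|\le C\|w-w'\|. \tag{4}$$
The data density is bounded on the cubes. Changing variables and integrating over the frozen coordinates proves (a).

(b) We first find a spanning tuple whose gradients at $\theta^*$ sum to zero. By the submersion theorem, the gradient sums of spanning $q$-tuples cover some ball $\mathbb B(b,\epsilon)$. Concatenations of $k$ such tuples cover $\mathbb B(kb,k\epsilon)$. Since the origin is interior to the convex hull of the gradients, $-b$ is a finite sum $\sum_i\alpha_ig(z'_i;\theta^*)$ with $\alpha_i\ge0$. Taking $\lfloor k\alpha_i\rfloor$ copies of each $z'_i$ gives the sum $-kb+O(1)$. For large $k$, a point of $\mathbb B(kb,k\epsilon)$ cancels this sum exactly. Let $n_0$ be the length of the combined tuple.

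Near this tuple, all three expressions in (b) converge in $C^1$, as functions of the instances, to the gradient sum. For the inverse map, this follows by differentiating $y'=y+\eta g(z;y')$.

Choose $M,\kappa,\psi$ as in (a), on a small ball $\mathbb B(\bar w,a)$ around the selected coordinates. For $v\in\mathbb B(\psi(\bar w),\kappa a)$, the map $w\mapsto w+M^{-1}(v-\psi(w))$ is a contraction of this ball into itself. Hence $v$ lies in the image of $\psi$. When the frozen coordinates lie in a small fixed neighborhood of their central values, we have $\|\psi(\bar w)\|\le\kappa a/2$. The image then covers $\mathbb B(0,\kappa a/2)$.

Set $4r=\kappa a/2$. The upper bound in (4) and the positivity of the data density finish the proof. ∎

We use these values of $n_0$ and $r$ from now on, including in Algorithm 2.

A *cloud* is a compact set $U\subset\mathbb R^p$ of positive volume and diameter at most $r\eta/2$. Put $W(U)=\eta^p/\mathrm{vol}(U)$. A compact set of positive volume and diameter at most $D\eta$, with $D\ge1$, can be *trimmed* to a cloud that retains a fraction $cD^{-p}$ of its volume. To do so, intersect it with the best cell of a grid.

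Fix $n>q$ and cubes $Q_1,\dots,Q_n$, any $q$ of which satisfy Lemma 10(a). By (A3), such cubes exist inside every nonempty open subset of $\mathcal Z$. A *block* consists of $n$ consecutive slots of $h\le\lceil1/(\eta\nu)\rceil$ steps each. A *selection* contains, for each $i$, exactly one step $j$ of slot $i$, and this step has $z_j\in Q_i$. The block is *good* if every slot offers at least $b=\lceil\frac h2\min_i\mathbb P(z\in Q_i)\rceil$ such steps. This fails with probability at most $ne^{-ch}$.

**Lemma 11 (Volume Growth).** Let $U\subset\mathbb B(\theta^*,\rho)$ be a cloud determined by the instances before a block. For a selection $R$, let $U_R$ be the image of $U$ across the block when $R$ is skipped. If the block is good, there is a cloud $U'\subset\bigcup_RU_R$, determined by the instances up to the end of the block, such that
$$\mathbb E\big[W(U')\mathbf 1_{\rm good}\mid\text{past}\big]\le C+Ch^{-(n-q)}W(U).$$

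*Proof.* Condition on the past and on which instances lie in the cube of their slot, and suppose that the block is good. Using the first $b$ candidates in each slot, identify selections with words in $\{1,\dots,b\}^n$. The greedy Gilbert–Varshamov construction gives a family of $M\ge2^{-n}b^{n-q+1}$ selections, any two of which differ in at least $q$ slots. All sums and unions below are over this family.

All Jacobian determinants across the block lie in $[1/2,2]$. For $R\ne R'$, choose $q$ steps of $R\setminus R'$ and condition on all other instances. The set $U_R$ is then fixed, because it does not depend on the instances that $R$ skips. Lemma 10(a) gives
$$\mathbb E\,\mathrm{vol}(U_R\cap U_{R'})\le2\int_U\mathbb P\big(\Phi^{R'}(x)\in U_R\big)\,dx\le C\eta^{-p}\,\mathrm{vol}(U)^2.$$
The Cauchy–Schwarz inequality, applied to $\sum_R\mathbf 1_{U_R}$, gives
$$\frac1{\mathrm{vol}(\bigcup_RU_R)}\le\frac{\sum_{R,R'}\mathrm{vol}(U_R\cap U_{R'})}{(M\,\mathrm{vol}(U)/2)^2}.$$
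The right side has expectation at most $8/(M\,\mathrm{vol}(U))+C\eta^{-p}$. Each selection skips only $n$ steps, so the union has diameter $O(\eta)$. Trimming it gives $U'$. ∎

**Lemma 12 (Transport).** Fix $\sigma\in(0,1)$ and $v\ne0$. Put $k_v=\|v\|_{\mathcal K}/\sqrt\eta$ and $n=\lceil q/\sigma\rceil$. There is a deterministic family of disjoint blocks, each with $n$ slots of length $\lceil\eta^{-1/2}/\nu\rceil$, with the following properties.

- The blocks form $O(1)$ consecutive runs, lying between $c/\eta$ and $C/\eta$ steps before the end.
- The total number of slots lies in $[k_v-O(1),k_v]$, and whp all blocks are good.
- Every union $R$ of one selection per block satisfies
$$\Big\|\sqrt\eta\sum_{j\in R}e^{-\eta(T-j)H}g_j-v\Big\|\le2\sigma+o(1). \tag{5}$$

*Proof.* Put $\mu=\|v\|_{\mathcal K}$. By the definition of $\mathcal K$, the vector $v$ is within $\sigma$ of a finite sum $\sum_i\mu_ie^{-s_iH}g(\bar z_i;\theta^*)$ with $\mu_i>0$ and $\sum_i\mu_i=\mu$. By continuity, we may take the $s_i$ distinct and positive.

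For each $i$, choose $n$ cubes as above on which $g(\cdot\,;\theta^*)$ is within $\sigma/\mu$ of $g(\bar z_i;\theta^*)$. Starting at step $T-\lceil s_i/\eta\rceil$, place $\lfloor\mu_i/(n\sqrt\eta)\rfloor$ consecutive blocks with these cubes. Each run has length $o(1/\eta)$. The runs are therefore disjoint, and $\eta(T-j)=s_i+o(1)$ on run $i$. This gives (5). A union bound shows that whp all blocks are good. ∎

**Lemma 13 (Hitting the Target).** There is a constant $C_0$, depending only on the model, with the following property. Fix $\sigma>0$ and put $J=\lceil C_0\sigma/\sqrt\eta\rceil$. Let $U\subset\mathbb B(\theta^\dagger,4\sigma\sqrt\eta)$ be a cloud determined by the instances before step $T-J$, with $W(U)\le\nu$. With conditional probability $1-o(1)$, uniformly in $U$, some subset $R$ of the last $J$ steps satisfies $\theta^\dagger\in\Phi^R_{T-J,T}(U)$.

*Proof.* Split the last $J$ steps into groups of $n_0$, skipping any leftover steps. Follow one point of $U$ through the first half of the groups. While it is farther than $r\eta$ from $\theta^\dagger$, keep a group only if this reduces the distance by at least $r\eta/2$. Once it is within $r\eta$, skip the rest of this half.

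By Lemma 10(b), each trial succeeds with conditional probability at least a constant $c_1$. At most $\lceil8\sigma/(r\sqrt\eta)\rceil$ successes are needed. With $C_0=32n_0/(c_1r)$, they occur whp.

The resulting image $U'$ of $U$ lies in $\mathbb B(\theta^\dagger,2r\eta)$ and has volume at least $\eta^p/(2\nu)$. By Lemma 10(b), each group in the second half independently pulls $\theta^\dagger$ back into $U'$ with probability at least $c/\nu$. Since $J/\nu\to\infty$, whp some group does so. Keep that group and skip the others in the second half. ∎

### B.1 Proof of Theorem 4

By Lemma 9(a), whp, uniformly over $|R|\le m$,
$$\theta^{[T]}_{-R}-\theta^{[T]}=\eta\sum_{j\in R}e^{-\eta(T-j)H}g_j+o(\sqrt\eta).$$
The main term lies in $\eta m\mathcal K$, which proves one inclusion.

For the other, fix $D$ and $\sigma$. Apply Lemma 12 to a finite $\sigma$-net of nonzero points in $\mathbb B(0,D)$. When passing from a net point to a nearby $v$, discard at most $C\sigma/\sqrt\eta$ indices to respect the budget of $v$. Whp, every $v\in\mathbb B(0,D)$ then has a set $R$ with
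$$|R|\le\frac{\|v\|_{\mathcal K}}{\sqrt\eta},\qquad\Big\|\sqrt\eta\sum_{j\in R}e^{-\eta(T-j)H}g_j-v\Big\|\le C\sigma, \tag{6}$$
where $C$ does not depend on $\sigma$. Apply this to all $v\in\sqrt\eta\,m\mathcal K$, and let $\sigma\to0$. ∎

### B.2 Proof of Theorem 5

If $m\sqrt\eta\to0$, the event $m\ge m_0$ has vanishing probability. By passing to subsequences, we may therefore assume $m\ge c_0/\sqrt\eta$.

Since $\min\{1/\eta,\eta N\}\le\tau\le1/\eta$, we have $cm\nu\le\Psi(k)\le m\nu$ for $0\le k\le m$. Also, $\Psi$ is $\nu$-Lipschitz. It suffices to show, for every small fixed $\sigma$, that whp $m\ge(1+\delta)m_0$ implies
$$|p\log(1/\varepsilon(m))-\Psi(m_0)|\le C\sigma m\nu, \tag{7}$$
with $C$ independent of $\sigma$. Put $N_1=\lceil\nu^2/\eta\rceil$.

**Upper Bound on the Error.** Fix $v\ne0$, and take $n,k_v,J$ from Lemmas 12 and 13. Suppose that $k_v+J\le m$. Call the blocks of Lemma 12 *late*. Add $\lfloor(m-k_v-J)/n\rfloor$ consecutive *early* blocks, with any fixed valid cubes and slot length $\lceil\tau/\nu\rceil$, ending at time $T-N_1$. They occupy $o(N)$ steps, so they start at a time $t_1\ge N/2$.

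Define $\epsilon$ by
$$p\log(1/\epsilon)=\Psi(k_v)-(3+C_0/c_0)\,\sigma m\nu.$$
For small $\sigma$, the ball $U_0=\mathbb B(\theta^{[t_1]},\epsilon)$ is a cloud. Carry it forward to time $T-J$ as follows. Across a block, apply Lemma 11. Across a gap between runs of blocks, and across the final gap, apply ordinary SGD and trim. Abort if a block is not good, or if the cloud is not contained in $\mathbb B(\theta^*,\rho)$ at the start of a block.

Every point of the cloud at time $t$ has the form $\Phi^R_{t_1,t}(x)$, where $x\in U_0$ and $R$ is a union of one selection from each completed block. By Lemma 9(c), it is within $C\epsilon$ of $\theta^{[t]}_{-R}$. Lemma 9(b) and a union bound over the blocks show that whp the construction does not abort.

*Volume of the final cloud.* Track the expectation of $W$, counted as zero after an abort. Each block maps an upper bound $w$ to $C+\vartheta w$, where $\vartheta=Ch^{-(n-q)}\le1/2$. A gap of $S/\eta$ steps changes diameters and volumes by factors $e^{O(S)}$, so it multiplies $W$ by at most $Ce^{CS}$. This factor is $e^{O(\nu^2)}$ for the first gap and $O(1)$ for each of the $O(1)$ later gaps.

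Since $n-q\ge(1-\sigma)n$, counting slots gives
$$\sum_{\rm blocks}\log(1/\vartheta)\ge\Psi(k_v)-\sigma m\nu-J\nu-o(m\nu).$$
We also have $W(U_0)\le\epsilon^{-p}$, $J\le C_0\sigma m/c_0+1$ and $\nu^2=o(m\nu)$. The contribution of $W(U_0)$ to the final bound therefore tends to zero.

The additive terms within any run sum to at most $2C$. Those from the early run are subsequently multiplied by at most $e^{O(\nu^2)}2^{-c/\sqrt\eta}=o(1)$. Those from the late runs are multiplied by $O(1)$. The final expectation is thus $O(1)$. By Markov's inequality, whp the final cloud has $W\le\nu$.

*Location of the final cloud.* By Lemma 9(a), the early removals shift the parameter at time $T-J$ by $O(\eta me^{-\lambda\nu^2})=o(\sqrt\eta)$. The effect of the late removals is given by Lemma 9(a) and (5), since $\eta J\to0$. By Lemma 9(b),
$$\theta^{[T]}-\theta^{[T-J]}=-\eta\sum_{k=T-J}^Ng_k+O(J\eta^{7/5})=o_P(\sqrt\eta).$$
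Hence, whp, $\|\xi-v\|\le\sigma$ implies that the final cloud lies in $\mathbb B(\theta^\dagger,4\sigma\sqrt\eta)$.

This containment and the bound $W\le\nu$ are determined before step $T-J$, so Lemma 13 applies whenever they hold. We obtain $\theta^\dagger=\Phi^R_{t_1,T}(x)$ for some $x\in U_0$ and $|R|\le m$. By Lemma 9(c), we have shown that whp $\|\xi-v\|\le\sigma$ implies $\varepsilon(m)\le C\epsilon$.

*Choice of $v$.* Apply this conclusion to a finite $\sigma$-net of nonzero points in $\mathbb B(0,D)$. If $\|\xi-v\|\le\sigma$, then $|k_v-m_0|+J\le C\sigma m$. For small $\sigma$, the hypothesis $m\ge(1+\delta)m_0$ therefore ensures $k_v+J\le m$. It follows that whp, on $\{\|\xi\|\le D\}$,
$$p\log(1/\varepsilon(m))\ge\Psi(m_0)-C\sigma m\nu.$$
Tightness of $\xi$ removes the restriction $\|\xi\|\le D$.

**Lower Bound on the Error.** Put $N_2=\min\{N,mN_1\}$. For each integer $0\le k\le m$, define $\epsilon_k$ by
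$$p\log(1/\epsilon_k)=\Psi(k)+\sigma m\nu.$$
Let $\mathcal R_k$ consist of the subsets of the last $N_2$ steps that have at most $m$ elements, at least $k$ of which lie in the last $N_1$ steps. Then $|\mathcal R_k|\le\binom{N_1}k\sum_{i\le m-k}\binom{N_2}i$. Since $N_1/m\le C\nu^2/\sqrt\eta$ and $N_2/m\le2\nu^2\tau$, we obtain
$$\log|\mathcal R_k|\le k\log\frac{N_1}m+(m-k)\log\frac{N_2}m+3m\le\Psi(k)+o(m\nu). \tag{8}$$

*No set in $\mathcal R_k$ comes too close.* Take cubes $Q_1,\dots,Q_q$ from Lemma 10(a). Let $\mathcal G$ be the event that, for each $i$, the last $N_3=\lceil Cm\rceil$ steps include more than $m$ indices $j\equiv i\pmod q$ with $z_j\in Q_i$. For large $C$, this holds whp.

Fix $R$ with $|R|\le m$. Condition on the earlier instances and on the indicators that define $\mathcal G$. On $\mathcal G$, each cube has a corresponding step outside $R$. If $\theta^{[T-N_3]}_{-R}\notin\mathbb B(\theta^*,\rho)$, the run cannot end within $2\epsilon_k$ of $\theta^\dagger$, because it moves only $O(\eta m)=o(\rho)$. Otherwise Lemma 10(a) applies. Therefore
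$$\mathbb P\big(\mathcal G,\ \|\theta^{[T]}_{-R}-\theta^\dagger\|\le2\epsilon_k\big)\le C(\epsilon_k/\eta)^p.$$
By (8), the sum over all $k$ and all $R\in\mathcal R_k$ is at most $C(m+1)\eta^{-p}e^{-(\sigma-o(1))m\nu}$, which tends to zero. Thus, whp, for every $k$ no set in $\mathcal R_k$ achieves error at most $2\epsilon_k$.

*Reduction to $\mathcal R_k$.* Work on this event and on the event of Lemma 9. Take $k=\max\{0,\lfloor m_0-\sigma m\rfloor\}$, and suppose that some $|R|\le m$ has error at most $\epsilon_k$. Lemma 9(a) gives
$$\theta^\dagger-\theta^{[T]}=\eta\sum_{j\in R,\ j\ge T-N_1}e^{-\eta(T-j)H}g_j+o(\eta m).$$
Taking the gauge shows that the sum has at least $m_0-o(m)$ terms, and hence at least $k$ terms. The restriction $R'$ of $R$ to the last $N_2$ steps therefore belongs to $\mathcal R_k$.

If $R'\ne R$, then $N_2=mN_1$, and Lemma 9(a) and (c) give
$$\|\theta^{[T]}_{-R'}-\theta^{[T]}_{-R}\|\le Ce^{-\lambda m\nu^2}\le\epsilon_k.$$
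In either case $R'$ has error at most $2\epsilon_k$, which is a contradiction. Hence $\varepsilon(m)>\epsilon_k$. Since $|k-m_0|\le\sigma m+1$, this completes the proof of (7). ∎

### B.3 Proof of Corollary 6

Each epoch, considered alone, presents an i.i.d. sequence. Apply Lemma 9 to the first epoch started at $\theta^{[1]}$, and to every epoch started at $\theta^*$. These finitely many events hold together whp.

Part (c) is uniform in the starting point. By (b), (c) and induction, every epoch therefore ends within $o(1)$ of $\theta^*$, for every $|R|\le m$ and under both protocols. If there are at least two epochs, (c) also shows that the final parameter is within $Ce^{-\lambda\eta N}$ of the counterfactual SGD that runs only the last epoch from $\theta^*$.

If $m\nu=o(\eta N)$, this difference is negligible compared with both $e^{-2m\nu}$ and $\sqrt\eta$. It changes $m_0$ by $o(1)$. The one-epoch theorems, with a smaller $\delta$, prove the first claim.

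For the second claim, let $\pi(j)$ be the position of $z_j$ in the last fresh order. By the same reduction and Lemma 9(a), whp the effect of removing $R$ is at most
$$C\eta\sum_{j\in R}e^{-\lambda\eta(T-\pi(j))}+Ce^{-\lambda\eta N}.$$
Given $R$, each $\pi(j)$ is uniform. This bound thus has expectation $O(m/N)$. ∎

### B.4 Proof of Theorem 7

By tightness, we may work on $\{1/D\le\|\xi\|\le D\}$ for a fixed $D$, so that $m_0\asymp\eta^{-1/2}$. The constants $\sigma$ and $c$ chosen below do not depend on $D$. We first assume that the inversions are exact.

**Transport Phase.** By (6), used with an arbitrarily small tolerance, and by Lemma 9(a), whp the linear program is feasible with value at most $m_0$. A vertex has at most $p$ fractional coordinates. Hence $|R_1|\le m_0$, and Lemma 9(a) gives
$$a_0:=\|\theta^\dagger-x^{[T]}\|/\eta\le C\sigma m_0.$$
Choose $\sigma$ so that this bound implies $3n_0a_0/r\le\delta m_0/2$.

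**Effect of One Group.** Algorithm 2 maintains the invariants
$$\Phi^R_{t,T}(y)=\theta^\dagger,\qquad\theta^{[t]}_{-R}=x^{[t]}. \tag{9}$$
Put $\omega=(y-x^{[t]})/\eta$, so that $a=\|\omega\|$. For a group of $n_0$ steps, let $\Gamma$ be the sum of its vectors $g_k$. Keeping the group changes $\omega$ by $O(\eta\|\omega\|)$. By Lemma 9(b), removing a group disjoint from $R_1$ replaces $\omega$ by $\omega-\Gamma+O(\eta^{2/5})$.

Partition the groups, starting from the end, into windows of $\lceil\eta^{-1/4}\rceil$ groups. By Lemma 10(b), the sums $\Gamma$ of a full window all miss a given ball of radius $\eta^\alpha/4$ in $\mathbb B(0,4r)$ with probability at most $\exp(-c\eta^{-1/8})$. A net and a union bound give the following whp: for every full window and every $v\in\mathbb B(0,3r)$, some group in the window has $\|\Gamma-v\|\le\eta^\alpha/2$.

Call a window *free* if it does not meet $R_1$. At most $m_0$ windows are not free.

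**Coarse Mode.** Consider the first $\lceil m_0+3a_0/r\rceil+1$ windows. They span $O(\eta^{-3/4})$ steps, so all their kept groups together increase $a$ by a factor at most $1+o(1)$. Each coarse removal lowers $a$ by at least $r/2$. There are thus at most $3a_0/r$ coarse removals in these windows, and these do not exhaust the budget.

A free window spent entirely in coarse mode contains a removal. Otherwise $\omega$ would change by $o(1)$ during the window, and a group with $\Gamma$ close to $r\omega/\|\omega\|$ would pass the test. More than $3a_0/r$ of the windows considered are free, so the algorithm enters fine mode within them. At that moment $|R|\le(1+\delta/2)m_0$, which leaves a budget of at least $\delta m/(2+2\delta)$.

**Fine Mode.** We claim that $a\le3r$ from then on. Otherwise, consider the stretch between the first time that $a>3r$ and the last preceding time that $a\le2r$. It contains no removal, because a removal sets $a\le\eta^\alpha$. It therefore lasts at least $c/\eta$ steps and contains a free window. In that window $\omega$ changes by $O(\eta^{3/4})$, so some group has
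$$a'\le\eta^\alpha/2+O(\eta^{2/5})\le\eta^\alpha.$$
This group passes the test, which is a contradiction.

Between two fine removals, $a$ must grow from at most $\eta^\alpha$ to at least $r$. This takes at least $c\nu/\eta$ steps. At termination, either $T-t\ge N/3$, or the budget is exhausted after at least $cm$ fine removals. In both cases
$$\eta(T-t)\ge c\min\{m\nu,\eta N\}.$$
By (9) and Lemma 9(c), the final error is at most $3Cr\eta\,e^{-\lambda\eta(T-t)}$.

**Inexact Inversion.** Each inversion has error at most $G\eta(\eta\Lambda)^{\eta N}$, which is negligible in the estimates for $\omega$. Together, these errors change $\Phi^R_{t,T}(y)$ by at most $Ne^{\Lambda\eta N}G\eta(\eta\Lambda)^{\eta N}\le e^{-\eta N}$. The stated bound follows after decreasing $c$. ∎
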